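# Optimal Over-smoothing Rates and Depths Under Positive Ollivier-Ricci Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2023) showed that a graph neural network brings together the features at the two ends of a very positively curved edge. They deduced exponential over-smoothing for regular graphs and linear messages, with a factor of about $3(1-\delta)$ per layer when the curvature is at least $\delta$. We prove exponential over-smoothing for every $\delta>0$, without regularity, for all Lipschitz layers on Euclidean features, and with constants independent of the graph and the width. Each node may give its neighbors any total weight in $[s,1]$ and may change this weight at every layer. For this class, we show that the optimal factor is $1-s\delta$ and that the worst-case over-smoothing depth of nonexpansive networks is $(\log(1/\delta)+O_s(1))/(s\delta)$. We also find the exact curvature threshold, $2/19$, above which a single mean layer must contract. Finally, we extend the theory to attention weights of variance at most $\delta/12$, a condition that is optimal up to a logarithmic factor.

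## 1. Introduction

Graph Neural Networks (GNNs) learn from relational data by letting each node repeatedly aggregate the features of its neighbors. Depth is needed to reach distant nodes, but repeated aggregation tends to make all features alike. This effect is called over-smoothing (Li et al., 2018).

Nguyen et al. (2023) explained it through the Ollivier-Ricci curvature $\kappa$. Their Theorem 4.2 bounds the feature difference across a positively curved edge, after one layer, by $(1-\kappa)h(\kappa)$, where $h$ is proportional to the size of the features. Its multi-layer form, their Proposition 4.3, reads

$$|X^k_u-X^k_v|\le \frac23 C\left(\frac{3LM\lfloor(1-\delta)n\rfloor}{n+1}\right)^k\qquad(u\sim v).\tag{1}$$

Here the graph is $n$-regular with $\kappa\ge\delta$ on all edges, and the inputs have norm at most $C$. The updates are $L$-Lipschitz, and the messages are linear maps of norm at most $M$. For $LM=1$ and large $n$, the bound decays only when $\delta$ is at least about $2/3$. It does not cover irregular graphs. Attention is excluded from both results, although the authors expect similar behavior when the attention weights have low variance.

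Regularity is a real obstacle. Curvature is defined through the simple random walk, whereas a GNN also averages in the node's own feature, with a weight that depends on its degree. We will see that, because of this mismatch, a layer can increase the largest difference across an edge even when all edges are positively curved.

**Contribution.** We strengthen the one-layer theorem and its multi-layer form in three ways.

1. We give a one-layer bound that is attained and is proportional to the local variation of the features. It is a contraction whenever $\kappa>2/19$, and this constant cannot be lowered.
2. Our main result gives the optimal rate and the optimal depth of over-smoothing under $\kappa\ge\delta>0$, for nonlinear networks with arbitrary self-weights. We also show that it fails in the maximum norm, so it cannot follow from the usual coupling argument.
3. We confirm the expectation about attention and determine the admissible variance up to a logarithmic factor.

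**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple and connected, with at least one edge and path distance $d$. We write $\mathcal N_u$ for the set of neighbors of $u$, and $\tilde{\mathcal N}_u=\mathcal N_u\cup\{u\}$. For a scalar or vector function $F$ on $\mathcal V$, let

$$\operatorname{osc}F=\max_{u,v}|F_u-F_v|,\qquad \operatorname{Lip}F=\max_{u\sim v}|F_u-F_v|.$$

The norm $|\cdot|$ is Euclidean unless stated otherwise. We write $\kappa\ge\delta$ when this inequality holds on every edge.

## 2. Related Work

**Over-smoothing:** Oono & Suzuki (2020) and Cai & Wang (2020) proved exponential decay of quadratic measures of smoothness in terms of the spectrum. Together with Ollivier's eigenvalue bound, this approach gives a decay rate on average over the graph. Passing directly from there to individual nodes costs a factor that grows with the size of the graph, and curvature does not bound that size. Wu et al. (2023) treat attention through a joint spectral radius that depends on the graph. Chen et al. (2025) compute asymptotic rates with and without residual connections.

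**Graph curvature:** Topping et al. (2022) used curvature to study over-squashing. The work closest to ours is Nguyen et al. (2023). Fesser & Weber (2023) prove analogous results for augmented Forman curvature, again assuming regularity in the multi-layer statement. Caich & Abbahaddou (2026) derive a Poincaré-type inequality from entropic curvature. Bourne et al. (2018) study how Ollivier's curvature depends on a holding probability shared by both ends of an edge.

**Markov chains:** When all nodes have the same self-weight, the factor $1-s\delta$ follows from the contraction theorem of Ollivier (2009), or from path coupling (Bubley & Dyer, 1997). We claim no novelty in that case. Peres & Sousi (2015) show that bounded changes of the holding probabilities alter the mixing time of a lazy reversible chain by at most a constant factor. This concerns one fixed linear operator and does not identify the constant. Our layers are nonlinear, and their aggregation matrices need not share a stationary measure.

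Our division of the depth into a burn-in period and a relaxation period is in the spirit of Basu et al. (2017). The envelope operator in our proof is a discrete Pucci operator (Caffarelli & Cabré, 1995), also known as an upper transition operator (de Cooman et al., 2009). Kumar & Ramesh (2001) showed that Markovian couplings can be exponentially slower than mixing.

## 3. Preliminaries

### 3.1 Message Passing Neural Networks

Nguyen et al. (2023) consider the update rule

$$X_u^{k+1}=\phi_k\Big(\bigoplus_{p\in\tilde{\mathcal N}_u}\psi_k(X_p^k)\Big),\tag{2}$$

where $\bigoplus$ is the sum or the mean. Our main theorem concerns the following generalization of the mean rule:

$$X_u^{k+1}=\phi_k\Big((1-s_u^k)\,\psi_k(X_u^k)+\frac{s_u^k}{\deg u}\sum_{p\in\mathcal N_u}\psi_k(X_p^k)\Big),\qquad s\le s_u^k\le1.\tag{3}$$

Here $s\in(0,1]$ is fixed. The weights $s_u^k$ may depend in any way on the node, the layer and the features. The mean rule is the case $s_u^k=\deg u/(\deg u+1)$.

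The symmetrically normalized graph convolutional network is also covered when $\phi_k$ and $\psi_k$ are positively homogeneous. In that case $X^k_u/\sqrt{\deg u+1}$ obeys the mean rule.

### 3.2 Measuring Over-smoothing

We measure over-smoothing by $\operatorname{osc}X^k$, which controls all pairs of nodes at once. The *over-smoothing depth* is the least $k$ with $\operatorname{osc}X^k<\frac12\operatorname{osc}X^0$.

### 3.3 Ollivier-Ricci Curvature

Let $P$ be the transition matrix of the simple random walk and let $\pi(u)=\deg u/(2|\mathcal E|)$. The curvature of an edge is

$$\kappa(u,v)=1-W_1\big(P(u,\cdot),P(v,\cdot)\big),$$

where $W_1$ is the Wasserstein distance for $d$. If $\deg u=n\ge m=\deg v$, then

$$n\,\kappa(u,v)\le|\mathcal N_u\cap\mathcal N_v|\le m-1\tag{4}$$

(Jost & Liu, 2014; Nguyen et al., 2023, Lemma 4.1). Thus $\kappa\ge\delta>0$ forces $\delta<1$ and minimum degree $d_{\min}\ge2$. The mean rule then satisfies (3) with $s=d_{\min}/(d_{\min}+1)\ge2/3$.

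By Kantorovich duality, $\kappa\ge\delta$ gives $\operatorname{Lip}Pf\le(1-\delta)\operatorname{Lip}f$ for real $f$ (Ollivier, 2009). Hence the eigenvalues of $P$ on mean-zero functions lie in $[-(1-\delta),1-\delta]$. Summing $|P^if-P^{i+1}f|\le\operatorname{Lip}P^if$ over $i\ge0$ also gives

$$\max f\le\pi(f)+\delta^{-1}\operatorname{Lip}f.\tag{5}$$

## 4. Analysis Under Positive Curvature

### 4.1 Smoothing by One Layer

**Theorem 4.1.** *Consider rule (2) in any norm, with $\phi_k$ $L$-Lipschitz. Let $u\sim v$ have degrees $n\ge m$ and curvature $\kappa>0$.*

*(a) Suppose $|X_p^k|\le C$ on $\mathcal N_u\cup\mathcal N_v$ and $|\psi_k(x)|\le M|x|$. Then $|X_u^{k+1}-X_v^{k+1}|$ is at most*

$$2LMC\,\frac{n(1-\kappa)-1}{n+1}\ \text{ for the mean},\qquad LMC\,(n+m-2-2\kappa n)\ \text{ for the sum}.$$

*(b) For the mean, suppose instead that $\psi_k$ is $M$-Lipschitz and that $|X_p^k-X_q^k|\le\ell\,d(p,q)$ for all $p\in\tilde{\mathcal N}_u$ and $q\in\tilde{\mathcal N}_v$. Then $|X_u^{k+1}-X_v^{k+1}|\le LM\ell\,\Theta$, where*

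$$\Theta=1-\frac{n\kappa-\beta}{n+1},\qquad \beta=\max\Big\{\frac{n-m}{m+1}-2,\ \frac{(n-m)(m-2)}{m(m+1)}\Big\}.$$

*Moreover, $\Theta\le2(1-\kappa)$. If $\kappa\ge\frac2{19}$, then also $\Theta\le1-\frac23\big(\kappa-\frac2{19}\big)$.*

*(c) For all $2\le m\le n$, both bounds in (a) are attained on an edge of curvature $(m-1)/n$. So is the bound $LM\ell\,\Theta$ when $n\ge m^2+2m$. For $(m,n)=(3,19)$, the example has $\Theta=1$, and all its edges have curvature at least $2/19$.*

Part (a) has the hypotheses of Theorem 4.2 of Nguyen et al. (2023) and refines their count of common neighbors. Part (b) is the useful one for deep networks, because it can be iterated. If $\kappa\ge\delta>2/19$, then in any norm

$$\operatorname{Lip}X^k\le\Big(LM\big(1-\tfrac23(\delta-\tfrac2{19})\big)\Big)^k\operatorname{Lip}X^0.$$

On a regular graph, $\beta=0$. Also $n(1-\kappa)$ is a positive integer, since an optimal transport plan can be taken to be a bijection. Hence $\Theta\le(1+\lfloor(1-\delta)n\rfloor)/(n+1)$, and the resulting factor is at most two thirds of the one in (1).

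By part (c), this layer-by-layer argument cannot reach $\delta\le2/19$ on irregular graphs. For $m=3$ and $n>19$, the layer strictly increases $\operatorname{Lip}X$.

### 4.2 Smoothing by Many Layers

Our main theorem covers every $\delta>0$.

**Theorem 4.2.** *Suppose $\kappa\ge\delta>0$. Consider rule (3), with every $\phi_k$ $L$-Lipschitz and every $\psi_k$ $M$-Lipschitz. Put $\rho=1-s\delta$.*

*(a) For all integers $k\ge0$ and $r\ge1$,*

$$\operatorname{osc}X^k\le\frac4s\Big(\frac2\delta\Big)^r\rho^{\,k-\lceil k/r\rceil}\,(LM)^k\operatorname{osc}X^0.$$

*(b) Let $k_0=\big\lceil\frac{\log(1/\delta)}{s\delta}\big\rceil+\big\lceil\frac{12}{s^2\delta}\big\rceil$. For all $k\ge k_0$,*

$$\operatorname{osc}X^k\le\frac{38}{s^2}\,\rho^{\lfloor(k-k_0)/4\rfloor}\,(LM)^k\operatorname{osc}X^0.$$

Taking $r=\lceil\sqrt k\rceil$ in (a) gives

$$\operatorname{osc}X^k\le e^{O(\sqrt k)}\big(LM(1-s\delta)\big)^k\operatorname{osc}X^0,$$

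where the implied constant depends only on $s$ and $\delta$. When $LM\le1$, part (b) shows that the oscillation shrinks by a factor $\varepsilon$ within

$$\frac{\log(1/\delta)+4\log(1/\varepsilon)+O_s(1)}{s\delta}$$

layers. Neither bound involves the number of nodes, the maximum degree or the width.

The proof bounds all admissible aggregations by a single nonlinear operator on scalar functions, their upper envelope. This envelope contracts Lipschitz constants by $\rho$, although the individual aggregations need not. Iterating it raises the mean of a function, and we bound the rise by the Dirichlet energy that is dissipated. For (b), we also compare the network with a slightly damped copy whose energy decays faster.

### 4.3 Optimality

**Proposition 4.3.** *Fix $s\in(0,1]$. Take scalar features, $\phi_k=\psi_k=\mathrm{id}$ and $s_u^k=s$.*

*(a) For $\delta\in(0,1)$ and $0<\lambda<1-s\delta$, there are a regular graph with $\kappa\ge\delta$ and a nonconstant input such that $\operatorname{osc}X^k\ge\lambda^k\operatorname{osc}X^0$ for all $k$.*

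*(b) For $0<\delta\le1/5$, there are a regular graph with $\kappa\ge\delta$ and a nonconstant input such that $\operatorname{osc}X^k\ge\frac12\operatorname{osc}X^0$ whenever $k\le\frac{1-2\delta}{s\delta}\log\frac1{5\delta}$.*

*Both statements also hold for the mean rule, with $s$ replaced by $1$ in the bounds.*

Thus $1/(1-s\delta)$ is the critical value of $LM$ for rule (3). Below it, every network over-smooths on every graph with $\kappa\ge\delta$. Above it, rescaling the layers in (a) makes the oscillation diverge. For $L=M=1$, the worst-case over-smoothing depth is

$$\frac{\log(1/\delta)+O_s(1)}{s\delta}.$$

The assumption on the norm cannot be dropped.

**Proposition 4.4.** *For every integer $N\ge1$, there are a regular graph with $\kappa\ge1/(2N)$ and a network (3) with the following properties. Its weights $s_u\in\{\frac12,1\}$ do not depend on the layer, and all $\phi_k,\psi_k$ are $1$-Lipschitz in the maximum norm. In that norm, some input satisfies*

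$$\operatorname{osc}X^0\le1,\qquad\operatorname{osc}X^k\ge1-16(k+2)\,2^{-N/1024}\quad\text{for all }k.$$

The depth here is exponential in $1/\delta$. An argument that couples two walks one step at a time applies to every norm, so no such argument can prove Theorem 4.2.

### 4.4 Attention

Now let $\bigoplus$ in (2) be a weighted mean, with weights $a^k_{up}\ge0$ that sum to one over $p\in\tilde{\mathcal N}_u$. We make no assumption on how the weights are computed. We say that they have *variance at most $\chi^2$* if

$$\frac1{|\tilde{\mathcal N}_u|}\sum_{p\in\tilde{\mathcal N}_u}\big(|\tilde{\mathcal N}_u|\,a^k_{up}-1\big)^2\le\chi^2\qquad\text{for all }u,k.$$

**Theorem 4.5.** *(a) Suppose $\kappa\ge\delta>0$, every $\phi_k$ is $L$-Lipschitz, every $\psi_k$ is $M$-Lipschitz, and the weights have variance at most $\delta/12$. Then*

$$\operatorname{osc}X^k\le7\delta^{-1/2}\big(LMe^{-\delta/8}\big)^k\operatorname{osc}X^0.$$

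*(b) Let $0<\chi\le1$ and $\delta=2/(3N)$ with $N$ odd. There are a graph with $\kappa\ge\delta$, weights of variance at most $\chi^2$ and a nonconstant input such that, with $\phi_k=\psi_k=\mathrm{id}$,*

$$\operatorname{osc}X^k\ge\big(1-6k\,e^{-\chi^2/(72\delta)}\big)\operatorname{osc}X^0.$$

For nonexpansive layers, variance $\delta/12$ therefore keeps the depth at $O(\delta^{-1}\log(2/\delta))$. Variance much larger than $\delta\log(1/\delta)$ allows a depth that is superpolynomial in $1/\delta$.

## 5. Conclusion

Any positive lower bound on the Ollivier-Ricci curvature forces nonexpansive mean-type GNNs to over-smooth at a depth that is independent of the size of the graph. We determined the optimal rate and the leading term of the optimal depth for rule (3). In the worst case, nonlinear layers and adaptive self-weights improve neither quantity over the linear network with the largest permitted self-weight.

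**Limitations.** For the mean rule alone, our upper and lower bounds on the leading term of the depth differ by the factor $1+1/d_{\min}\le3/2$. The same factor separates our bounds on one minus the rate. We do not know whether the factor $e^{O(\sqrt k)}$ can be replaced by a constant. We also do not know whether the mean rule satisfies Theorem 4.2 in every norm. Like (1), our multi-layer results assume positive curvature on all edges.

## Appendix A. Proofs

We write $\tilde P$ for the matrix whose row $u$ is uniform on $\tilde{\mathcal N}_u$. Matrices act on each feature channel, and $\phi_k,\psi_k$ act on each node.

### A.1 Proof of Theorem 4.1

**(a)** Let $t=|\mathcal N_u\cap\mathcal N_v|$, so that $t\ge\kappa n$ by (4). The sets $\tilde{\mathcal N}_u$ and $\tilde{\mathcal N}_v$ share $t+2$ vertices. Their symmetric difference therefore has $n+m-2-2t$ elements, and

$$\sum_p|\tilde P(u,p)-\tilde P(v,p)|=2\Big(1-\frac{t+2}{n+1}\Big).$$

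Each message has norm at most $MC$, which gives both bounds.

**(b)** Averaging over an optimal coupling bounds the difference by $LM\ell\,W_1(\tilde P(u,\cdot),\tilde P(v,\cdot))$. By duality, it suffices to prove $\tilde Pf(u)-\tilde Pf(v)\le\Theta$ for every real $f$ with $\operatorname{Lip}f\le1$ and $f(v)=0$. For such $f$,

$$(n+1)\big(\tilde Pf(u)-\tilde Pf(v)\big)=f(u)+n\big(Pf(u)-Pf(v)\big)+\frac{n-m}{m+1}Pf(v).\tag{6}$$

Let $z=1+\min_{\mathcal N_v}f\in[0,2]$. Raising the value at $v$ from $0$ to $z$ keeps $f$ $1$-Lipschitz. It increases $Pf(u)$ by $z/n$ and leaves $Pf(v)$ unchanged. Hence

$$n\big(Pf(u)-Pf(v)\big)\le n(1-\kappa)-z.$$

One neighbor of $v$ has value $z-1$ and the others have value at most $1$, so $Pf(v)\le(m-2+z)/m$. Thus (6) is at most

$$1+n(1-\kappa)+\Big[\frac{(n-m)(m-2+z)}{m(m+1)}-z\Big].$$

The bracket is affine in $z$, and its maximum on $[0,2]$ is $\beta$. This proves the bound by $\Theta$.

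We have $\beta\le(n-m)/(m+1)$, and (4) gives $1-\kappa\ge1/m$. Therefore

$$\Theta\le\frac{n(1-\kappa)}{n+1}+\frac1{m+1}\le2(1-\kappa).$$

Now let $\kappa\ge2/19$. Since $n\ge2$, the last claim follows once we show $\beta\le2n/19$.

The second entry of $\beta$ is at most $n(m-2)/(m(m+1))$. This is at most $n/10$, because $(m-4)(m-5)\ge0$ for integers $m$.

For the first entry we need $n(17-2m)\le19(3m+2)$, which is clear if $m\ge9$. If $m\le8$, we use $n\le19(m-1)/2$, which follows from (4). It then suffices that $(m-1)(17-2m)\le2(3m+2)$. This is equivalent to $(2m-7)(m-3)\ge0$, which holds for all integers $m$.

**(c)** Join a new vertex $v$ to $m$ vertices of the clique $K_n$, and let $u$ be one of them. Every vertex is within distance one of every neighbor of $v$. So $W_1(P(u,\cdot),P(v,\cdot))$ equals the total variation distance, and $\kappa(u,v)=(m-1)/n$.

Take scalar features, $\phi_k(x)=Lx$ and $\psi_k(x)=Mx$. The features equal to $-C$ on $\tilde{\mathcal N}_v$ and $C$ elsewhere attain both bounds in (a). For the features $X_p=d(p,v)$ we have $\ell=1$ and

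$$(\tilde PX)_u-(\tilde PX)_v=\frac{2n-m}{n+1}-\frac m{m+1}.$$

This equals $\Theta$ when the first entry of $\beta$ is the larger one, that is, when $n\ge m^2+2m$. For $(m,n)=(3,19)$ it equals $1$. In that graph, any two clique vertices share at least $17$ of their at most $19$ neighbors. Since the diameter is $2$, the clique edges have curvature at least $15/19$. ∎

### A.2 Proof of Theorem 4.2

We may assume that $\gamma_k=(LM)^k\operatorname{osc}X^0$ is positive. Freeze the weights at the values they take along the given trajectory. Replace $X^k$ by $X^k/\gamma_k$, and replace the layer maps by $x\mapsto\psi_k(\gamma_kx)/(M\gamma_k)$ and $y\mapsto\phi_k(M\gamma_ky)/\gamma_{k+1}$. This reduces the problem to

$$L=M=1,\qquad\operatorname{osc}X^0=1.$$

The sequence $\omega_k=\operatorname{osc}X^k$ is then nonincreasing.

Call $Q=I-S(I-P)$ *admissible* if $S$ is diagonal with entries in $[s,1]$. Rule (3) reads $X^{k+1}=\phi_k(Q_k\psi_k(X^k))$ with each $Q_k$ admissible.

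Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and put $\operatorname{Var}F=\|F-\pi(F)\|^2$. By reversibility,

$$\langle F,(I\pm P)F\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)|F_x\pm F_y|^2.\tag{7}$$

The Dirichlet energy $\mathcal D(F)=\langle F,(I-P)F\rangle$ therefore does not increase under $1$-Lipschitz maps. We have $\operatorname{Var}F\le\mathcal D(F)/\delta$. Both $\operatorname{Var}F$ and $\mathcal D(F)$ are at most $\frac12(\operatorname{osc}F)^2$.

If $(I-P)F=Z+U$, expanding the quadratic form gives

$$\mathcal D(F)-\mathcal D(F-Z)=2\langle U,Z\rangle+\langle Z,(I+P)Z\rangle.\tag{8}$$

**Lemma A.1.** *For every admissible $Q$ and every $F$,*

$$\mathcal D(QF)\le\rho^2\mathcal D(F),\qquad 2s\|QF-PF\|^2\le\mathcal D(F)-\mathcal D(QF).$$

*Proof.* Let $H=(I-P)^{1/2}$, so that $\mathcal D(F)=\|HF\|^2$ and $HQ=(I-HSH)H$. The operator $HSH$ is self-adjoint, preserves the space of mean-zero functions, and satisfies $s(I-P)\preceq HSH\preceq I-P$. Its spectrum on that space lies in $[s\delta,2-\delta]$, so $I-HSH$ has norm at most $\rho$ there. Since $HF$ has mean zero, the first claim follows.

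For the second, apply (8) with $Z=S(I-P)F$ and $U=(I-S)(I-P)F=QF-PF$. The last term of (8) is nonnegative, and $\langle U,Z\rangle\ge s\|U\|^2$. ∎

In particular, $\mathcal D(X^k)\le\frac12\rho^{2k}$.

For real $g$, define the envelope

$$\mathcal Tg=\max\{Pg,\ (1-s)g+sPg\}.$$

Every admissible $Q$ satisfies $Qg\le\mathcal Tg$, and equality holds for some admissible $Q$ depending on $g$. The operator $\mathcal T$ is monotone, subadditive and positively homogeneous.

Both functions in the maximum have Lipschitz constant at most $\rho\operatorname{Lip}g$. Hence

$$\operatorname{Lip}\mathcal Tg\le\rho\operatorname{Lip}g.$$

Also $\min g\le\mathcal Tg\le\max g$. It follows that $\mathcal T^tg$ converges to a constant, which we call $\Lambda(g)$. The functional $\Lambda$ is monotone, subadditive and positively homogeneous, and $\Lambda(\mathcal Tg)=\Lambda(g)$.

**Lemma A.2.** *For every real $g$ and every $t\ge0$,*

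$$\Lambda(g)\le\pi(g)+\frac1s\sqrt{\frac{\mathcal D(g)}\delta},\qquad\max\mathcal T^tg\le\Lambda(g)+\frac{\rho^t}\delta\operatorname{Lip}g.$$

*Proof.* Let $f_i=\mathcal T^ig$ and $a_i=\mathcal D(f_i)^{1/2}$. Lemma A.1 gives $a_{i+1}\le\rho a_i$, so $a_i+a_{i+1}\le2(a_i-a_{i+1})/(s\delta)$. Using $f_{i+1}\ge Pf_i$ and the second claim of that lemma,

$$0\le\pi(f_{i+1})-\pi(f_i)=\pi(f_{i+1}-Pf_i)\le\sqrt{\frac{a_i^2-a_{i+1}^2}{2s}}\le\frac{a_i-a_{i+1}}{s\sqrt\delta}.$$

Summing over $i$ proves the first inequality. The display also shows $\pi(f_t)\le\Lambda(g)$, so the second follows from (5). ∎

Put $R(F)=\inf_c\Lambda(|F-c|)$, where $c$ ranges over constant vectors. Choosing $c=\pi(F)$ in Lemma A.2 gives

$$R(F)\le\sqrt{\operatorname{Var}F}+\frac1s\sqrt{\mathcal D(F)/\delta}\le\frac2s\sqrt{\mathcal D(F)/\delta}.\tag{9}$$

Fix a layer $j$ and a vector $c_j$. For $i\ge j$, let $c_{i+1}=\phi_i(\psi_i(c_i))$ and $g_i=|X^i-c_i|$. Then $g_{i+1}\le Q_ig_i\le\mathcal Tg_i$. We also have $\operatorname{Lip}g_j\le\omega_j$ and $\omega_{j+t}\le2\max g_{j+t}$. Applying Lemma A.2 and optimizing over $c_j$, we obtain

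$$\omega_{j+t}\le\frac2\delta\rho^t\omega_j+2R(X^j)\qquad(j,t\ge0).\tag{10}$$

**Proof of (a).** Let $K=2/\delta$ and $B=2\sqrt K/s$. By (9), $2R(X^j)\le B\rho^j$. So (10) shows that $b_j=\rho^{-j}\omega_j$ satisfies

$$b_{j+t}\le Kb_j+B\rho^{-t}.$$

Write $k$ as a sum of $r$ nonnegative integers, each at most $\lceil k/r\rceil$. After the first block, $b$ is at most $\rho^{-\lceil k/r\rceil}\le B\rho^{-\lceil k/r\rceil}$. Applying the recursion to the remaining blocks gives

$$b_k\le B\rho^{-\lceil k/r\rceil}(1+K+\dots+K^{r-1})\le\frac4sK^r\rho^{-\lceil k/r\rceil}.$$

This proves (a).

For (b), applying (9) to $X^j$ would lose a factor $\delta^{-1/2}$ and change the leading constant of the depth. We apply it to a damped trajectory instead.

**Lemma A.3.** *Let $Q$ be admissible, let $\operatorname{osc}F\le1$, and put $E=\mathcal D(F)$. There is a stochastic matrix $Q'$ such that $E'=\mathcal D(Q'F)$ satisfies*

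$$E-E'\ge\frac{s^2}4\min\{E^2,\delta\sqrt E\},\qquad\Lambda(|QF-Q'F|)\le\frac{16}{s^2}\big(E^{1/4}-E'^{1/4}\big).$$

*Proof.* If $E=0$, take $Q'=Q$. Otherwise $0<E\le\frac12$. Write $Q=I-S(I-P)$ and set

$$\eta=\min\Big\{E,\frac\delta{\sqrt E}\Big\},\qquad Q'=I-\frac{S(I-P)}{1+\eta}.$$

Let $G=(I-P)F$, $Z=SG/(1+\eta)$ and $U=G-Z$. Then $Q'F=F-Z$ and $Q'F-QF=\eta Z$.

At each node, $U_x=\tau_xZ_x$ with $\eta\le\tau_x\le2/s$. Hence $\langle U,Z\rangle\ge\eta\|Z\|^2$ and $\langle U,Z\rangle\ge\frac s2\|U\|^2$. With $\Delta=E-E'$, identities (7) and (8) give

$$2\eta\|Z\|^2\le\Delta,\qquad\mathcal D(|Z|)\le\langle Z,(I+P)Z\rangle\le\Delta.\tag{11}$$

They also give

$$\|G\|^2\le\frac4{s^2}\|Z\|^2\le\frac{2\Delta}{s^2\eta},\qquad\langle G,(I+P)G\rangle\le2\langle Z,(I+P)Z\rangle+4\|U\|^2\le\frac{4\Delta}s.$$

The function $G$ has mean zero, and $\operatorname{Var}F\le\frac12$. The Cauchy-Schwarz inequality for the positive semidefinite form $I+P$ therefore yields

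$$2E=\|G\|^2+\langle F-\pi(F),(I+P)G\rangle\le\frac{2\Delta}{s^2\eta}+2\sqrt{\frac\Delta s}.$$

One of the last two terms is at least $E$. So $\Delta\ge s^2\eta E/2$ or $\Delta\ge sE^2/4$. Since $\eta\le E$, in both cases

$$\Delta\ge s^2\eta E/4,\tag{12}$$

which is the first claim.

Next we use, in order, Lemma A.2 with (11), the bound $\eta/\delta\le E^{-1/2}$, and (12):

$$\Lambda(\eta|Z|)\le\sqrt{\eta\Delta}\Big(1+\frac1s\sqrt{\eta/\delta}\Big)\le\frac2sE^{-1/4}\sqrt{\eta\Delta}\le\frac4{s^2}\Delta E^{-3/4}.$$

By concavity, $\Delta E^{-3/4}\le4(E^{1/4}-E'^{1/4})$. This proves the second claim. ∎

**Proof of (b).** Fix an integer $l\ge0$ and let $k_1=\lceil12/(s^2\delta)\rceil$. Define a second trajectory by

$$Y^{2l}=X^{2l},\qquad Y^{i+1}=\phi_i(Q_i'F_i),\qquad F_i=\psi_i(Y^i).$$

For its first $k_1$ steps, $Q_i'$ is given by Lemma A.3 applied to $Q_i$ and $F_i$. After that, $Q_i'=Q_i$. Along this trajectory the oscillation stays at most $1$, and none of the three operations in a layer increases the energy.

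We claim that $\mathcal D(Y^{2l+k_1})\le\delta$. We may assume that the energy stays positive. By Lemma A.3, each of the $k_1$ damped steps satisfies

$$\sqrt E-\sqrt{E'}\ge\frac{s^2\delta}8\qquad\text{or}\qquad\frac1{E'}-\frac1E\ge\frac{s^2}4.$$

The first alternative occurs at most $8/(s^2\delta)$ times. The second therefore occurs at least $4/(s^2\delta)$ times, which proves the claim.

Let $j=3l+k_1$. Lemma A.1 now gives $\mathcal D(Y^j)\le\delta\rho^{2l}$, so $R(Y^j)\le2\rho^l/s$ by (9).

The distance $h_i=|X^i-Y^i|$ between the trajectories satisfies

$$h_{2l}=0,\qquad h_{i+1}\le\mathcal Th_i+|Q_iF_i-Q_i'F_i|.$$

Apply $\Lambda$ and sum over $i$. The bounds from Lemma A.3 telescope, and we get

$$\Lambda(h_j)\le\frac{16}{s^2}\mathcal D(X^{2l})^{1/4}\le\frac{16}{s^2}\rho^l.$$

Thus $R(X^j)\le R(Y^j)+\Lambda(h_j)\le18s^{-2}\rho^l$.

Finally, take $t=l+\lceil\log(1/\delta)/(s\delta)\rceil$ in (10), so that $\rho^t\le\delta\rho^l$. This gives

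$$\omega_{k_0+4l}\le2\rho^l+36s^{-2}\rho^l\le38s^{-2}\rho^l.$$

Since $\omega_k$ is nonincreasing, (b) follows. ∎

### A.3 Proof of Proposition 4.3

In a Cayley graph of $\mathbb Z_2^a$ of degree $n$, every edge satisfies

$$\kappa(u,v)=|\mathcal N_u\cap\mathcal N_v|/n.\tag{13}$$

Indeed, the involution $p\mapsto p+u+v$ moves each vertex by distance one and exchanges $\mathcal N_u\setminus\mathcal N_v$ with $\mathcal N_v\setminus\mathcal N_u$. This gives one inequality, and (4) gives the other.

The Hamming graph $K_q^N$ has vertex set $\{0,\dots,q-1\}^N$, with an edge between words that differ in exactly one coordinate. When $q$ is a power of two, (13) shows that its curvature is $(q-2)/(N(q-1))$.

Throughout this proof, $X^k=Q^kX^0$ with $Q=(1-s)I+sP$.

**(a)** Let $q=2^a$ be large, and let $b$ be the least integer with $2(b-1)\ge\delta(q-1+b)$. Then $b/q\to\delta/(2-\delta)<1$, so we may choose $J\subset\mathbb Z_2^a$ of size $b$.

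Consider the Cayley graph of $\mathbb Z_2^a\times\mathbb Z_2$ with generators $(g,0)$ for $g\ne0$ and $(g,1)$ for $g\in J$. Its degree is $n=q-1+b$. An edge of the second type lies in $2(b-1)$ triangles. An edge of the first type lies in $q-2+|J\cap(J+g)|\ge2(b-1)$ triangles. Hence $\kappa\ge\delta$.

The input $X^0_{(x,i)}=(-1)^i$ is an eigenfunction of $Q$ with eigenvalue $1-2sb/n$. This eigenvalue tends to $1-s\delta$ as $q\to\infty$.

**(b)** Let $N=\lceil1/\delta\rceil-1$, so that $1/N>\delta$. Choose a power of two $q\ge4N$ large enough that $K_q^N$ has $\kappa\ge\delta$. Let $X^0$ be the indicator that some coordinate is zero. Then $\min X^k\le\pi(X^0)\le N/q\le\frac14$.

Start the $Q$-walk at the zero word. The number of coordinates untouched after $k$ steps has mean

$$N(1-s/N)^k\ge Ne^{-sk/(N-1)}.$$

This is at least $4$ in the stated range of $k$, because $N-1\ge(1-2\delta)/\delta$ and $N\ge4/(5\delta)$. The variance of this number is at most its mean, since $1-2s/N\le(1-s/N)^2$. By Chebyshev's inequality, some coordinate is untouched with probability at least $\frac34$. Hence $\max X^k\ge\frac34$.

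On a regular graph, the mean rule has a constant weight smaller than $1$. Both computations therefore give the final assertion of the proposition. ∎

### A.4 Proof of Proposition 4.4

We use $K_{256}^N$, whose curvature is $254/(255N)\ge1/(2N)$.

**The weights.** Let $1\le d(x,y)\le N/2$. A *parallel move* changes a coordinate on which $x$ and $y$ agree to the same new value in both words, producing a pair $(x',y')$. There are $b\ge255N/2$ parallel moves, and the $2b$ vertices they produce are distinct. Call a parallel move *splitting* if $s_{x'}\ne s_{y'}$.

Choose the weights independently and uniformly from $\{\frac12,1\}$. By Hoeffding's inequality, fewer than $b/4$ moves are splitting with probability at most $e^{-b/8}$. Since $256^{2N}e^{-255N/16}<1$, we can fix weights for which every such pair has at least $255N/8$ splitting moves. Let $Q$ be the resulting aggregation matrix.

**Couplings are slow.** Let $\Psi(x,y)=4^{-d(x,y)}$ if $s_x=s_y$, and $\Psi(x,y)=\frac34\,4^{-d(x,y)}$ otherwise. Put $\varepsilon=16\cdot2^{-N/1024}$. We claim that every coupling $(x',y')$ of $Q(x,\cdot)$ and $Q(y,\cdot)$ satisfies

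$$\mathbb E\,\Psi(x',y')\le\Psi(x,y)+\varepsilon.\tag{14}$$

Let $r=d(x,y)$. The case $r=0$ is trivial. If $r>N/2048$, then $\Psi(x',y')\le4^{2-r}\le\varepsilon$.

Now let $1\le r\le N/2048$. With probability at most $2r/N$, some walker changes a coordinate on which $x$ and $y$ differ. This event contributes at most $32r/N\le\frac1{64}$ to $4^r\,\mathbb E\Psi(x',y')$. Outside it, $d(x',y')\ge r$, with equality only if both walkers stay or they make a parallel move. There are two cases.

- Suppose $s_x\ne s_y$. With probability $\frac12$, exactly one walker moves. Hence $4^r\,\mathbb E\Psi(x',y')\le\frac12\cdot\frac14+\frac12+\frac1{64}<\frac34$.
- Suppose $s_x=s_y$. With probability at least $\frac1{16}$, the first walker performs its half of a splitting move. Outside the exceptional event, either the distance then grows or the new weights differ. Hence $4^r\,\mathbb E\Psi(x',y')\le\frac1{16}\cdot\frac34+\frac{15}{16}+\frac1{64}=1$.

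This proves (14).

Define pseudometrics $D_k$ as follows. Put $D_0(x,y)=\mathbf 1_{x\ne y}$, and let $D_{k+1}(x,y)$ be the optimal transport cost between $Q(x,\cdot)$ and $Q(y,\cdot)$ for the cost $D_k$. This is the dynamic program for optimal Markovian couplings (cf. Moulos, 2020). Induction with (14) gives $D_k\ge1-\Psi-k\varepsilon$. Evaluating at a pair at distance $N$ gives $\max D_k\ge1-(k+1)\varepsilon$.

**The network.** For each $(u,v)\in\mathcal V^2$, duality provides a function $f^k_{uv}$ that is $1$-Lipschitz for $D_k$ and satisfies

$$Qf^k_{uv}(u)-Qf^k_{uv}(v)=D_{k+1}(u,v).$$

Let $X^k_x=(f^k_{uv}(x))_{(u,v)\in\mathcal V^2}$. Then $\operatorname{osc}X^0\le1$ and

$$|(QX^k)_x-(QX^k)_y|_\infty=D_{k+1}(x,y)\ge|X_x^{k+1}-X_y^{k+1}|_\infty.$$

So the map $(QX^k)_x\mapsto X_x^{k+1}$ is well defined and $1$-Lipschitz. A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space (McShane, 1934). Extending each coordinate in this way defines $\phi_k$.

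With $\psi_k=\mathrm{id}$, the sequence $X^k$ obeys (3), and

$$\operatorname{osc}X^k\ge\operatorname{osc}QX^k=\max D_{k+1}\ge1-(k+2)\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 4.5

**(a)** Normalize as in Section A.2, and use its notation with $s=2/3$. Put $\chi^2=\delta/12$.

The matrix $\tilde P$ is admissible. It is reversible for the probability measure $\tilde\pi(x)\propto\deg x+1$, which satisfies $\pi\le\frac32\tilde\pi$. By Lemma A.1, its nontrivial eigenvalues have modulus at most $\rho=1-2\delta/3$.

Let $A$ be the attention matrix of a layer. The Cauchy-Schwarz inequality gives, at every node and for all $F$ and all real $g$,

$$|AF-\tilde PF|^2\le\chi^2\big(\tilde P|F|^2-|\tilde PF|^2\big),\qquad(Ag)^2\le(1+\chi^2)\tilde P(g^2).\tag{15}$$

Suppose $\tilde\pi(F)=0$ and $\|F\|_{\tilde\pi}=1$, and put $z=\|\tilde PF\|_{\tilde\pi}$. Then $1-z\ge2\delta/3=8\chi^2$. Integrating the first inequality in (15) gives

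$$\|AF-\tilde PF\|_{\tilde\pi}^2\le\chi^2(1-z^2)\le(1-z)^2/4.$$

Hence $\|AF\|_{\tilde\pi}\le(1+z)/2\le1-\delta/3$. Variance is half the mean squared distance between two independent samples, so it does not increase under $1$-Lipschitz maps. It follows that $\operatorname{Var}_{\tilde\pi}X^t\le\frac12e^{-2\delta t/3}$.

The function $f=|X^t-\tilde\pi(X^t)|^2$ thus satisfies $0\le f\le1$ and $\pi(f)\le\frac34e^{-2\delta t/3}$. As in the derivation of (10), compare the network with the constant trajectory that starts from $\tilde\pi(X^t)$ at layer $t$. The second inequality in (15) gives

$$\omega_{2t}^2\le4(1+\chi^2)^t\max\mathcal T^tf.$$

Since $\mathcal Tg\le\max\{g,Pg\}$, induction shows that $\mathcal T^tf\le\sum_{i=0}^tP^if$. So (5) yields $\max\mathcal T^tf\le(t+1)\pi(f)+\rho^t/\delta$. Therefore

$$\omega_{2t}^2\le\delta^{-1}(7+3\delta t)\,e^{-7\delta t/12}\le36\,\delta^{-1}e^{-\delta t/2}.$$

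Taking $t=\lfloor k/2\rfloor$ and using $6e^{1/8}<7$ proves (a).

**(b)** We build a bottleneck of Curie-Weiss type on $K_4^N$, whose curvature is $2/(3N)=\delta$. Give two of the four letters the sign $+1$ and the other two the sign $-1$. Let $\sigma(x)$ be the sum of the signs in the word $x$. It is odd, and it changes by at most $2$ along an edge.

Put $\gamma=\chi/8$ and $w=e^{\gamma|\sigma|}$, and take $a_{up}\propto w(p)$ on $\tilde{\mathcal N}_u$. Then $|\tilde{\mathcal N}_u|\,a_{up}\in[e^{-4\gamma},e^{4\gamma}]$. The variance of the weights is thus at most $(e^{4\gamma}-1)^2\le\chi^2$.

The matrix $A=(a_{up})$ is reversible for the probability measure $\nu\propto w\cdot\tilde Pw$. The function $w\cdot\tilde Pw$ is within a factor $e^{2\gamma}$ of $e^{2\gamma|\sigma|}$. Using $\cosh y\ge e^{y^2/3}$ for $|y|\le1$, we get

$$\nu(|\sigma|=1)\le\frac{e^{6\gamma}}{\pi(e^{2\gamma\sigma})}=\frac{e^{6\gamma}}{\cosh(2\gamma)^N}\le3e^{-\chi^2/(72\delta)}.$$

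Take $X^0=\operatorname{sign}\sigma$, so that $\operatorname{osc}X^0=2$. By symmetry, $\nu(X^0)=0$. The $A$-walk can change the sign of $\sigma$ only from a state with $|\sigma|=1$. A union bound over $k$ steps of the stationary walk therefore gives

$$\frac12\operatorname{osc}X^k\ge\nu\big(X^0\cdot A^kX^0\big)\ge1-2k\,\nu(|\sigma|=1)\ge1-6k\,e^{-\chi^2/(72\delta)}.\qquad∎$$
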